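# Sharp Margins for Off-Policy Insider Mitigation on Long Mixed-Mode Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-mode batch is a stretch of learning data during which an insider changes its feedback law. Periodic off-policy mitigation runs least-squares policy iteration on such a batch and passes the resulting gain to the next learning phase. In this paper, we determine up to constants how large a change this step tolerates. We consider long, noise-free batches with one switch, generated by sinusoidal exploration under dimension-independent conditioning bounds. The learned gain stabilizes both modes whenever the product of the spectral and nuclear norms of the change is below a constant. Conversely, we construct team games with a best-responding insider in which this product is bounded, the change is arbitrarily small in spectral norm, and the learned gain destabilizes both modes. Relearning from that gain on clean data never restores stability. With $m$ inputs, the worst-case tolerable change therefore has order $m^{-1/2}$ in spectral norm and $m^{-1/4}$ in Frobenius norm. Under the same assumptions, subtracting block averages from the regression gives a dimension-free spectral-norm margin.

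## I. INTRODUCTION

A mixed-mode batch arises when a decision maker (DM) collects data while its teammate's behavior changes. An insider, who serves a private objective while appearing to cooperate, does not announce such changes. For example, an operator in charge of many actuators may retune each of them slightly during a learning phase. One would expect a gain learned from two nearly identical modes to be nearly optimal for both.

Xu, Chen, Jiang, Parisini, and Malikopoulos [1] extended the insider model of [2] to switching intentions. Their scheme periodically runs the off-policy implementation [3] of Kleinman's iteration [4], and starts each phase from the previous output. It therefore needs the gain learned from a mixed-mode batch to stabilize the new mode. Lemma 4 of [1] gives this conclusion if the two modes are close in spectral norm and the learned gain is close to the previous optimal gain. The second hypothesis concerns the algorithm's own output, and is not derived from the first.

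Existing robustness results do not settle this point. Pang, Bian, and Jiang [5, Theorem 3] show that the same regression tolerates sufficiently small disturbances, with an unquantified, instance-dependent threshold. Matching error floors for discrete-time policy iteration are given in [6], where the evaluation error is taken as given. The one-batch analysis of [7] concerns a single plant. Tu and Recht [8] prove a dimension gap between model-free and model-based methods, but for a statistical error that vanishes as data accumulate. Heterogeneous plants are studied in [9] for policy gradient methods. Attacks on learning controllers have used falsified records [10], [11] and deceptive feedback [12]. In our construction every record is genuine, and data from either mode alone yield an optimal controller.

In this paper, we find the tolerance of the mixed-mode step. Let $D$ be the change in the system matrix, with spectral norm $\|D\|$ and nuclear norm $\|D\|_*$. For sufficiently long batches with one switch, under the conditioning bounds of Assumption 1, we prove the following.

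1. The step is safe if $\|D\|\,\|D\|_*$ is below a dimension-free constant (Theorem 1).
2. This condition is sharp in the worst case, up to the constant. One arbitrarily small switch can leave the DM with destabilizing gains in all later phases (Theorem 2 and Corollary 1).
3. A centered regression is safe whenever $\|D\|$ alone is below a dimension-free constant (Theorem 3).

The failure is a pooling effect of the kind known from Simpson's paradox [13], and the remedy adapts the within-group estimator of panel regression [14]. To our knowledge, the threshold and the resulting loss of stability are new.

Section II describes the game and the learning phase. Section III proves the results, Section IV illustrates the mechanism, and Section V concludes.

## II. THE TEAM GAME AND THE LEARNING PHASE

**Notation.** The spectral, Frobenius, nuclear, and Schatten-$\gamma$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_{S_\gamma}$. Linear maps between matrix spaces carry the norm induced by $\|\cdot\|$. We write $X^H$ for the conjugate transpose and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, without conjugation.

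Let $\mathbb M$ be the space of symmetric $(q+m)\times(q+m)$ matrices whose lower-right $m\times m$ block is zero. The projection $\Pi$ sets that block to zero, and has norm at most $2$ for the spectral and nuclear norms. Linear maps are extended to complex symmetric matrices when needed. The constants $c,C>0$, and those in $O(\cdot)$, depend only on the number $\Lambda$ in Assumption 1.

### A. Insider modes

Following [1], consider $\dot x=Ax+B_1u_1+B_2u_2$, where $u_1,u_2\in\mathbb R^m$ are the inputs of the DM and the insider. The team-optimal feedback laws $u_1^*,u_2^*$ minimize a quadratic cost with weights $(Q_c,R_1,R_2)$. The insider either plays $u_2^*$ or best-responds to $u_1^*$ under

$$\int_0^\infty\big[(x-x_a^r)^\top Q_a(x-x_a^r)+u_2^\top\tilde R_2u_2+\rho\|u_2-u_2^*(x)\|^2\big]dt,\tag{1}$$

where $Q_a,\tilde R_2\succ0$ and $\rho>0$.

The DM appends the integral of a regulated output error to $x$. With $u=u_1$, the augmented state $\xi\in\mathbb R^q$ obeys

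$$\dot\xi=\mathcal A_j\xi+\mathcal Bu+\bar d_j\tag{2}$$

in insider mode $j\in\{1,2\}$. Put

$$D=\mathcal A_2-\mathcal A_1,\qquad\epsilon=\|D\|,\qquad\nu=\|D\|_*.$$

The modes differ through the insider's gain, so $\operatorname{rank}D\le m$. The mitigation weights are $\mathcal Q,R\succ0$. We write $(P^\star,K^\star)$ for the stabilizing Riccati solution and optimal gain of mode 1, and $K_2^\star$ for the optimal gain of mode 2.

### B. Least-squares learning

Fix a delay $\tau>0$, a window length $h>0$, and the state at time $-\tau$. From that time on, the DM applies

$$u=-K^\star\xi+\sum_{a=1}^Fe_a\sin(\omega_at+\varphi_a),\qquad e_a\in\mathbb R^m.$$

It records $p$ consecutive windows covering $[0,ph]$. The insider switches from mode 1 to mode 2 at time $\lambda_1ph$, where $\lambda_1\in[0,1]$. Let $\lambda_2=1-\lambda_1$.

Write $\Delta\xi(t)=\xi(t)-\xi(t-\tau)$, define $\Delta u$ likewise, and set $\zeta=[\Delta\xi;\Delta u]$. The residual of the learning equation of [1] on window $n$ is

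$$\begin{aligned}\Theta_n(P,L;K)={}&\frac1h\Big[\Delta\xi^\top P\Delta\xi\Big]_{nh}^{(n+1)h}+\frac1h\int_{nh}^{(n+1)h}\Delta\xi^\top(\mathcal Q+K^\top RK)\Delta\xi\,dt\\&-\frac2h\int_{nh}^{(n+1)h}(\Delta u+K\Delta\xi)^\top RL\Delta\xi\,dt.\end{aligned}\tag{3}$$

On mixed-mode data the equations $\Theta_n=0$ are generally inconsistent. We solve them by least squares over symmetric $P$ and arbitrary $L$, as in [3], [5]:

$$(P^k,K^{k+1})=\arg\min_{P,L}\mathcal J_p(P,L;K^k),\qquad\mathcal J_p=\frac1p\sum_{n=0}^{p-1}\Theta_n^2,\qquad K^0=K^\star.\tag{4}$$

The phase stops when $\|P^k-P^{k-1}\|$ is below a positive tolerance. Its output $K^{k+1}$ initializes the next phase.

Algorithm 1 of [1] ends data collection as soon as the rank condition below holds. We let collection continue, so that a failure cannot be attributed to a shortage of data.

Except during the $\tau$ time units after the switch, $\Delta\dot\xi=\mathcal A_j\Delta\xi+\mathcal B\Delta u$. Hence, in mode $j$, $\Theta_n$ is the window average of $\zeta^\top M_j\zeta$, where

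$$M_j=\begin{bmatrix}\mathcal A_j^\top P+P\mathcal A_j+\mathcal Q+K^\top RK-K^\top RL-L^\top RK&P\mathcal B-L^\top R\\\mathcal B^\top P-RL&0\end{bmatrix}.\tag{5}$$

For $M\in\mathbb M$ with blocks $M_{11},M_{21}$, the equation $M_j=M$ is equivalent to

$$\begin{aligned}&L=R^{-1}(\mathcal B^\top P-M_{21}),\\&(\mathcal A_j-\mathcal BK)^\top P+P(\mathcal A_j-\mathcal BK)+\mathcal Q+K^\top RK=\begin{bmatrix}I\\-K\end{bmatrix}^\top M\begin{bmatrix}I\\-K\end{bmatrix}.\end{aligned}\tag{6}$$

Call $K$ *nonresonant* for mode $j$ if no two eigenvalues of $\mathcal A_j-\mathcal BK$, equal or distinct, sum to zero. Then $(P,L)\mapsto M_j$ is an affine bijection onto $\mathbb M$, and solving $M_j=0$ is Kleinman's step.

The *rank condition* of [1], [3] says that no nonzero $M\in\mathbb M$ makes all window averages of $\zeta^\top M\zeta$ vanish. A batch is *clean* if it and the preceding $\tau$ time units lie in one mode.

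**Lemma 1** ([3], [4]). *On a clean batch satisfying the rank condition, (4) performs Kleinman's step from every nonresonant gain. From a stabilizing gain, these steps remain stabilizing and converge to the optimal gain of that mode.*

The first assertion does not need stability, because $\mathcal J_p$ vanishes exactly when $M_j=0$.

Set $\omega_{-a}=-\omega_a$, and let $\phi(t)=(e^{\mathrm i\omega_at})_a$ and $\Omega=\operatorname{diag}(\omega_a)$, with $a\in\{\pm1,\dots,\pm F\}$. If $K^\star$ stabilizes mode $j$, the steady state of $\zeta$ in that mode is $Z_j\phi(t)$. Columns $a$ and $-a$ of $Z_j$ are conjugate, and the covariance $\Sigma_j=Z_jZ_j^H$ is real.

**Assumption 1.**

i) The pair $(\mathcal A_1,\mathcal B)$ is stabilizable, and $\mathcal A_1,\mathcal B,\mathcal Q^{\pm1},R^{\pm1},P^\star,\Sigma_1^{\pm1}$ have norm at most $\Lambda$.

ii) The frequencies $\omega_1,\dots,\omega_F\in(0,1/h]$ are rationally independent.

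iii) Every column $z$ of $Z_1$ satisfies $z^H\Sigma_1^{-1}z\le1/12$.

Part i) excludes ill-conditioned plants and data. Part ii) holds almost surely for the randomly drawn frequencies and the window length used in [1]. Part iii) prevents a single sinusoid from dominating any direction.

**Definition 1.** For fixed $\Lambda$, the *mitigation margin* $\operatorname{mar}_\gamma(m)$ is the supremum of all $t$ with the following property. In every instance with $m$ inputs per player that satisfies Assumption 1 and $\|D\|_{S_\gamma}\le t$, for every $\lambda_1$ and every tolerance, (4) stops with a gain stabilizing mode 2 for all sufficiently large $p$.

## III. MITIGATION MARGINS ON MIXED-MODE DATA

### A. The long-batch regression

Write $\operatorname{sinc}t=(\sin t)/t$. Let $\chi_{ab}$ be $\operatorname{sinc}^2((\omega_a-\omega_b)h/2)$ multiplied by $0$ if $b=a$, by $1$ if $b=-a$, and by $2$ otherwise. Define $\mathcal V(W)=(\chi_{ab}W_{ab})_{a,b}$ and

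$$\mathcal G_j(M)=Z_j\mathcal V(Z_j^HMZ_j)Z_j^H,\qquad V_j(M)=\langle M,\mathcal G_j(M)\rangle.\tag{7}$$

The map $\mathcal G_j$ is self-adjoint on real symmetric matrices. For such $M$, we have $V_j(M)=\sum_{a,b}\chi_{ab}|W_{ab}|^2$ with $W=Z_j^HMZ_j$.

**Lemma 2.** *Suppose Assumption 1(ii) holds and $K^\star$ stabilizes both modes. As $p\to\infty$, the coefficients of the polynomial $\mathcal J_p$ converge, uniformly in $\lambda_1$, to those of*

$$\mathcal J=\lambda_1V_1(M_1)+\lambda_2V_2(M_2)+\bar\mu^2+\lambda_1\lambda_2\delta^2,\tag{8}$$

*where $\mu_j=\langle\Sigma_j,M_j\rangle$, $\bar\mu=\lambda_1\mu_1+\lambda_2\mu_2$, and $\delta=\mu_2-\mu_1$.*

*Proof.* The transients decay exponentially, with bounds independent of the switching time. Only boundedly many windows meet the $\tau$ time units after the switch. Both effects change the coefficients of $p\mathcal J_p$ by a bounded amount.

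In steady state, with $W=Z_j^HM_jZ_j$,

$$\zeta^\top M_j\zeta=\sum_{a,b}W_{ab}e^{\mathrm i(\omega_b-\omega_a)t},\qquad W_{ab}=W_{-b,-a}.$$

The constant term is $\operatorname{tr}W=\mu_j$. By rational independence, a nonzero frequency $\omega_b-\omega_a$ arises only from $(a,b)$ and $(-b,-a)$. These pairs coincide when $b=-a$. Window averaging multiplies the squared amplitude by $\operatorname{sinc}^2((\omega_a-\omega_b)h/2)$.

Distinct frequencies differ by at most $4/h<2\pi/h$, so their cross terms have bounded sums over consecutive windows. Mode $j$ therefore contributes $\lambda_j[V_j(M_j)+\mu_j^2]$ to the limit. Finally, $\lambda_1\mu_1^2+\lambda_2\mu_2^2=\bar\mu^2+\lambda_1\lambda_2\delta^2$. ∎

The last term of (8) penalizes the difference between the mean residuals of the two modes. The next lemma shows that the within-mode term is well conditioned in every dimension.

**Lemma 3.** *Under Assumption 1, $\|\mathcal V\|\le5$, and $\Pi\mathcal G_1:\mathbb M\to\mathbb M$ and its inverse have norm at most $C$. Moreover, $c\|M\|_F^2\le V_1(M)\le C\|M\|_F^2$ for real $M\in\mathbb M$.*

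*Proof.* Let $W^\pm$ retain the entries of $W$ with $b=\pm a$. Then $\|W^\pm\|\le\max|W_{ab}|$, and

$$\mathcal V(W)=\mathcal S(2W-2W^+-W^-),\qquad\mathcal S(W)=\int_{-h}^he^{\mathrm i\Omega t}We^{-\mathrm i\Omega t}\,\frac{h-|t|}{h^2}\,dt.$$

Since $\|\mathcal S\|\le1$, we get $\|\mathcal V\|\le5$.

The density in this integral has mean zero and second moment $h^2/6$. The second derivative of $e^{\mathrm i\Omega t}We^{-\mathrm i\Omega t}$ has norm at most $4\|W\|/h^2$. Taylor's formula gives $\|\mathcal S(W)-W\|\le\|W\|/3$.

Suppose first that $\Sigma_1=I$. For $W=Z_1^HMZ_1$, we have $Z_1WZ_1^H=M$, $\|W\|=\|M\|$, and $|W_{ab}|\le\|M\|/12$. Thus, for $M\in\mathbb M$,

$$\|\Pi\mathcal G_1(M)-2M\|\le2\Big(\frac23+\frac3{12}\Big)\|M\|=\frac{11}6\|M\|,$$

so the inverse has norm at most $6$.

In general, write $\Sigma_1=TT^\top$ with $T$ real and lower triangular. The map $\mathcal T(M)=T^\top MT$ preserves $\mathbb M$, and its adjoint there is $\mathcal T^*(M)=\Pi(TMT^\top)$. Both maps and their inverses have norm at most $C$. We have $\Pi\mathcal G_1=\mathcal T^*\Pi\tilde{\mathcal G}\mathcal T$, where $\tilde{\mathcal G}$ is built from $T^{-1}Z_1$, so the first case applies.

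These norm bounds place the eigenvalues of the positive semidefinite map $\Pi\mathcal G_1$ in $[c,C]$, which proves the last assertion. ∎

In particular, for $\lambda_1>0$, all sufficiently long batches in Lemma 2 satisfy the rank condition under Assumption 1.

### B. A guaranteed margin

**Theorem 1.** *There are $c,C>0$, depending only on $\Lambda$, with the following property. Suppose Assumption 1 holds and $\epsilon\nu\le c$. For all sufficiently large $p$ and every $\lambda_1$, iteration (4) is well defined and converges. All its gains stabilize both modes, and*

$$\sup_k\|K^k-K^\star\|\le C(\epsilon+\epsilon\nu)+o(1)\qquad(p\to\infty).$$

*Proof.* Note that $\epsilon^2\le\epsilon\nu$, so $\epsilon$ is small.

*Step 1: Parametrization.* The Riccati equation gives

$$(\mathcal A_1-\mathcal BK^\star)^\top P^\star+P^\star(\mathcal A_1-\mathcal BK^\star)\preceq-I/\Lambda.$$

Testing on an eigenvector of $P^\star$ shows that $P^\star\succeq cI$. Hence $P^\star$ remains a Lyapunov matrix under complex perturbations of norm at most $c$. For small $r$ and $\epsilon$, we obtain $\|e^{(\mathcal A_j-\mathcal BK)t}\|\le Ce^{-ct}$ for both modes on the complex ball $\mathbb B=\{K:\|K-K^\star\|\le r\}$.

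Fix $K\in\mathbb B$, put $A_K=\mathcal A_1-\mathcal BK$, and use $M=M_1$ as the unknown. By (6), $P=P_K+\mathcal P(M)$, where $P_K$ corresponds to $M=0$ and

$$\mathcal P(M)=-\int_0^\infty e^{A_K^\top t}\begin{bmatrix}I\\-K\end{bmatrix}^\top M\begin{bmatrix}I\\-K\end{bmatrix}e^{A_Kt}\,dt.$$

The matrix $X=P_K-P^\star$ solves $A_K^\top X+XA_K=-(K-K^\star)^\top R(K-K^\star)$. Therefore

$$\|L-K^\star\|\le C\|K-K^\star\|^2+C\|M\|.\tag{9}$$

By (5), $M_2=M+\mathcal E(M)+E$, where

$$\mathcal E(M)=\operatorname{diag}(D^\top\mathcal P(M)+\mathcal P(M)D,\,0),\qquad E=\operatorname{diag}(D^\top P_K+P_KD,\,0).$$

The map $\mathcal E$ and its adjoint $\mathcal E^*$, which takes values in $\mathbb M$, are built from integrals of matrix products containing one factor $D$ or $D^\top$. Thus $\|\mathcal E\|,\|\mathcal E^*\|\le C\epsilon$ and $\|\mathcal E^*(X)\|_*\le C\nu\|X\|$.

Let $Z_1^\xi$ be the first $q$ rows of $Z_1$. Subtracting the two steady-state equations gives

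$$Z_2-Z_1=\begin{bmatrix}I\\-K^\star\end{bmatrix}\int_0^\infty e^{(\mathcal A_2-\mathcal BK^\star)t}DZ_1^\xi e^{-\mathrm i\Omega t}\,dt.$$

Consequently, $\|\mathcal G_2-\mathcal G_1\|,\|\Sigma_2-\Sigma_1\|\le C\epsilon$ and $\|\Sigma_2-\Sigma_1\|_*\le C\nu$.

*Step 2: The normal equation.* Define

$$Y=\Pi(\Sigma_2-\Sigma_1)+\mathcal E^*(\Sigma_2),\qquad U=\Pi\Sigma_1+\lambda_2Y,\qquad\beta=\langle\Sigma_2,E\rangle.$$

Then $\delta=\langle Y,M\rangle+\beta$ and $\bar\mu=\langle U,M\rangle+\lambda_2\beta$. The stationarity equation of (8) is

$$\mathcal H(M)+E'+\bar\mu U+\lambda_1\lambda_2\delta Y=0,\tag{10}$$

with

$$\mathcal H=\lambda_1\Pi\mathcal G_1+\lambda_2(\Pi+\mathcal E^*)\mathcal G_2(I+\mathcal E),\qquad E'=\lambda_2(\Pi+\mathcal E^*)\mathcal G_2(E).$$

Step 1 gives

$$\|\mathcal H-\Pi\mathcal G_1\|,\ \|E'\|,\ \|Y\|\le C\epsilon,\qquad\|Y\|_*,\ |\beta|\le C\nu.\tag{11}$$

By Lemma 3, $\|\mathcal H^{-1}\|\le C$.

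Matrices in $\mathbb M$ have rank at most $2q$, so $|\langle X,X'\rangle|\le2q\|X\|\|X'\|$ on $\mathbb M$. Also, $\|\Pi\Sigma_1\|_F^2\ge q/\Lambda^2$. Hence

$$\operatorname{Re}\langle U,\mathcal H^{-1}U\rangle\ge\langle\Pi\Sigma_1,(\Pi\mathcal G_1)^{-1}\Pi\Sigma_1\rangle-Cq\epsilon\ge cq.$$

For $\mathcal H_U=\mathcal H+U\langle U,\cdot\rangle$, the Sherman–Morrison formula now gives $\|\mathcal H_U^{-1}\|\le C$ and $\|\mathcal H_U^{-1}U\|\le C/q$. Equation (10) becomes

$$M+\lambda_1\lambda_2\langle Y,M\rangle\mathcal H_U^{-1}Y=-\mathcal H_U^{-1}(E'+\lambda_2\beta U+\lambda_1\lambda_2\beta Y).$$

The operator on the left is within $C\epsilon\nu$ of the identity. The right side has norm at most $C(\epsilon+\nu/q+\epsilon\nu)$, and $\nu\le q\epsilon$. There is thus a unique solution, with $\|M\|\le C(\epsilon+\epsilon\nu)$.

*Step 3: Convergence.* Let $\Phi(K)$ be the resulting $L$. By (9), we can choose $r$, and then the bound on $\epsilon\nu$, so that $\|\Phi-K^\star\|\le r/8$ on $\mathbb B$.

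By Lemma 2 and compactness, the finite-batch normal equations define holomorphic maps $\Phi_p$ converging to $\Phi$, uniformly in $K\in\mathbb B$ and $\lambda_1$. For large $p$, we have $\|\Phi_p-K^\star\|\le r/4$. Cauchy's estimate makes $\Phi_p$ a $1/2$-contraction of the ball of radius $r/2$.

The iterates are real and remain in that ball, where all gains stabilize both modes. They converge, as do the $P^k$. Finally, $\|K^k-K^\star\|\le2\|\Phi_p(K^\star)-K^\star\|$, which gives the stated bound. ∎

By Lemma 1, iteration from the returned gain on a clean mode-2 batch satisfying the rank condition converges to $K_2^\star$.

### C. An insider that attains the margin

Let $m=N+2$, and label the channels $\mathrm{int},0,1,\dots,N$. Consider the game with zero references and

$$\dot x=u_1+u_2,\qquad Q_c=2I,\qquad R_1=R_2=I.$$

Its team solution is $u_1^*=u_2^*=-x$. Mode 1 is cooperative.

For $\epsilon,\theta\in(0,1]$, put $\epsilon_{\rm int}=0$, $\epsilon_0=\epsilon$, and $\epsilon_i=\theta\epsilon$ for $1\le i\le N$. In mode 2 the insider minimizes (1), with any $\rho>0$ and

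$$\tilde R_2=I,\qquad Q_a=\operatorname{diag}\big(3+(1+\rho)\epsilon_i(4+\epsilon_i)\big).$$

Its Riccati equation in channel $i$ is $-2\pi+(Q_a)_{ii}+\rho-(\pi+\rho)^2/(1+\rho)=0$. The stabilizing solution is $\pi=1+(1+\rho)\epsilon_i$, so the best response is $u_{2,i}=-(1+\epsilon_i)x_i$. The insider merely adds a little damping.

The DM integrates the state of channel $\mathrm{int}$. Grouping the augmented state by channel, take

$$R=I,\qquad\mathcal Q=\operatorname{diag}(I_2,8,3I_N).$$

Direct substitution gives

$$P^\star=\operatorname{diag}\Big(\begin{bmatrix}1&1\\1&2\end{bmatrix},2,I_N\Big),\qquad K^\star=\operatorname{diag}([1\ \ 1],2,I_N).$$

The mode-1 poles are $-1,-1$ in channel $\mathrm{int}$, $-3$ in channel $0$, and $-2$ elsewhere. The gain $K^\star$ stabilizes both modes, and $\|K_2^\star-K^\star\|\le\epsilon$. Moreover, $\|D\|=\epsilon$ and $\nu=\epsilon+N\theta\epsilon$.

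Call an exploration signal *admissible* if Assumption 1 holds, each sinusoid enters only one channel, and the frequencies in channel $0$ are at least $4$.

**Lemma 4.** *There is an absolute constant $\Lambda_0$ such that admissible signals exist for every $N$ and every $\Lambda\ge\Lambda_0$.*

*Proof.* Take $h=0.02$ and $\tau=0.1$. Give each channel $F_0$ frequencies in $[4,5]$ and $F_0$ in $[10,11]$, with amplitudes $F_0^{-1/2}$. Choose all frequencies rationally independent. Then $\Sigma_1$ is block diagonal by channel.

Within a channel, a nonzero linear combination of the entries of $\zeta$ is a nonzero differential polynomial, of degree at most two, applied to one scalar signal. It cannot annihilate two distinct positive frequencies. Also, $1-e^{-\mathrm i\omega\tau}\ne0$ on both intervals.

By compactness, the covariance generated by one unit sinusoid from each interval has eigenvalues between two absolute positive constants. Each block of $\Sigma_1$ is an average of $F_0$ such covariances. Each column of $Z_1$ has squared norm at most an absolute constant times $1/F_0$, so part iii) holds for large $F_0$. ∎

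**Theorem 2.** *For every $\Lambda\ge\Lambda_0$, there are $\kappa>0$ and $\theta_0\in(0,1]$ with the following property. In the game above, suppose that*

$$\epsilon,\theta\le\theta_0,\qquad N\theta\epsilon^2=\kappa,\qquad\lambda_1\in[1/4,3/4].$$

*For every admissible exploration signal, every tolerance, and all sufficiently large $p$:*

1. *Iteration (4) is well defined until it stops, and it stops after finitely many steps. Every computed gain $K^k$, $k\ge1$, gives each mode a closed-loop eigenvalue with real part greater than $2$.*
2. *Every gain computed in later phases, on clean mode-2 batches satisfying the rank condition, is also well defined and gives each mode such an eigenvalue.*

Here $\epsilon\nu=\kappa+\epsilon^2$ is bounded, while $\epsilon$ can be arbitrarily small.

*Proof.* We show that the pole of channel $0$ approximately follows an explicit scalar map.

*Step 1: The scalar map.* For $i\ge0$, write the steady state of $\Delta x_i$ in mode $j$ as $w=\sum_aw_ae^{\mathrm i\omega_at}$, and set

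$$s_{ij}=\sum_a|w_a|^2,\qquad v_{ij}=\sum_{a,b}\chi_{ab}|w_a|^2|w_b|^2.$$

Assumption 1 and Lemma 3 give $s_{i1},v_{i1}\in[c,C]$.

If the mode-1 pole is $-y$, the switch multiplies $|w_a|^2$ by $(y^2+\omega_a^2)/((y+\epsilon_i)^2+\omega_a^2)$. Hence $s_{i2}-s_{i1}$ and $v_{i2}-v_{i1}$ are $O(\epsilon_i)$. Using the mode-1 coefficients of channel $0$, we also have

$$s_{02}=s_{01}(1-\eta\epsilon)+O(\epsilon^2),\qquad\eta=\frac1{s_{01}}\sum_a\frac{6|w_a|^2}{9+\omega_a^2}.$$

The frequency restriction gives $\eta\le6/25$. The mean square of $\dot w=\Delta u_0-w$ is at most $2\Lambda$, so Jensen's inequality gives $\eta\ge6/(9+2\Lambda^2)$.

Let $\bar s=N^{-1}\sum_{i=1}^Ns_{i1}$, and define

$$\psi=\frac{2\lambda_1\lambda_2\kappa\bar s\,s_{01}}{v_{01}},\qquad\bar y=\sqrt{9+\psi\eta},\qquad f(y)=\frac{y^2+\bar y^2}{2y}-\frac{\psi}{2y^2}.\tag{12}$$

Then $\psi\in[c\kappa,C\kappa]$, and $\bar y$ has order $\sqrt\psi$ for large $\kappa$. Moreover,

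$$3-\frac\psi{18}\le f(3)=3-\frac\psi6\Big(\frac13-\eta\Big)\le3-\frac{7\psi}{450}.$$

For $t>0$,

$$-f(-t)=\frac t2+\frac{\bar y^2}{2t}+\frac\psi{2t^2}\ge\bar y,\qquad f'(-t)=\frac12-\frac{\bar y^2}{2t^2}-\frac\psi{t^3}.$$

For $t\in[\bar y-1,\psi]$, the first expression is at most $\psi/2+C\sqrt\psi$, and the second lies in $[-C/\sqrt\psi,1/2]$. We can therefore fix $\kappa$, depending only on $\Lambda$, so that $\bar y\ge5$ and the interval $\mathcal I=[-\psi,1-\bar y]$ satisfies

$$f(\mathcal I\cup\{3\})\subset[1-\psi,-\bar y],\qquad|f'|\le\tfrac12\ \text{ on }\mathcal I.\tag{13}$$

Let $r>0$ be a small constant, to be fixed in terms of $\Lambda$, and put $\theta_0=r^2$.

*Step 2: Reduction to channels.* Let $\mathcal D$ be the compact convex set of real gains

$$K=\operatorname{diag}(K_{\rm int},y_0-1,\dots,y_N-1)$$

with $\|K_{\rm int}-[1\ \ 1]\|\le r$, $y_0\in\mathcal I$, and $|y_i-2|\le r$ for $i\ge1$.

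For these gains, channel $0$ has a pole of at least $3$ in either mode. All other poles lie within $1/2$ of $-1$ or $-2$. Every $K\in\mathcal D\cup\{K^\star\}$ is therefore nonresonant, and by Lemma 3 the quadratic $\mathcal J(\cdot,\cdot\,;K)$ is strictly convex.

Reverse the signs of all coordinates of one channel in $(P,L)$. This conjugates $M_j$ by a sign matrix. Each sinusoid belongs to one channel, so it also conjugates $Z_j^HM_jZ_j$ by a sign matrix. The trace and the moduli of the entries are unchanged, and so is $\mathcal J$. The unique minimizer must thus be block diagonal.

In a scalar channel, $\Delta u_i=\dot w+w$ in mode 1 and $\Delta u_i=\dot w+(1+\epsilon_i)w$ in mode 2. The channel's contributions to $\zeta^\top M_j\zeta$ are, respectively,

$$2(P_i-L_i)w\dot w+\alpha_iw^2,\qquad2(P_i-L_i)w\dot w+(\alpha_i-2\epsilon_iL_i)w^2,$$

where $\alpha_i=\mathcal Q_i+(y_i-1)^2-2y_iL_i$, $\mathcal Q_0=8$, and $\mathcal Q_i=3$ for $i\ge1$.

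In mode 1, the corresponding entries of $W$ are

$$W_{ab}=\bar w_aw_b\big[\alpha_i+\mathrm i(\omega_b-\omega_a)(P_i-L_i)\big],$$

and mode 2 is analogous. Thus $P_i$ enters $\mathcal J$ only through a positive multiple of $(P_i-L_i)^2$, and $P_i=L_i$ at the minimizer.

Put $g_i=(\mathcal Q_i+(y_i-1)^2)/y_i$, so that $2L_i=g_i-\alpha_i/y_i$. Channel $\mathrm{int}$ is the same in both modes. Write $M_{\rm int}$ and $\Sigma_{\rm int}$ for its blocks of $M_j$ and $\Sigma_j$. The remaining cost is

$$V_1(M_{\rm int})+\sum_{i=0}^N\Big[\lambda_1v_{i1}\alpha_i^2+\lambda_2v_{i2}\big((1+\epsilon_i/y_i)\alpha_i-\epsilon_ig_i\big)^2\Big]+\bar\mu^2+\lambda_1\lambda_2\delta^2,\tag{14}$$

where

$$\delta=\sum_iY_i\alpha_i+\beta,\qquad\bar\mu=\langle\Sigma_{\rm int},M_{\rm int}\rangle+\sum_iU_i\alpha_i+\lambda_2\beta,$$

$$Y_i=s_{i2}(1+\epsilon_i/y_i)-s_{i1},\qquad U_i=s_{i1}+\lambda_2Y_i,\qquad\beta=-\sum_is_{i2}\epsilon_ig_i.$$

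*Step 3: Solving the reduced equations.* We solve the stationarity equations of (14) for all complex block-diagonal gains within distance $r$ of $\mathcal D\cup\{K^\star\}$. On this set, $1\le|y_i|\le C$. The equations are

$$H_i\alpha_i+E_i+\bar\mu U_i+\lambda_1\lambda_2\delta Y_i=0,\qquad M_{\rm int}=-\bar\mu X.\tag{15}$$

Here $H_i=v_{i1}+O(\epsilon_i)$, $U_i=s_{i1}+O(\epsilon_i)$, and $E_i,Y_i=O(\epsilon_i)$. By Lemma 3, the real matrix $X=(\Pi\mathcal G_1)^{-1}\Pi\Sigma_{\rm int}$ satisfies $\|X\|\le C$ and $\langle\Sigma_{\rm int},X\rangle\ge0$.

Substituting (15) into the definitions of $\bar\mu$ and $\delta$ gives two linear equations:

$$\begin{aligned}\Big(1+\langle\Sigma_{\rm int},X\rangle+\sum_iU_i^2/H_i\Big)\bar\mu&=O(\nu)+O(\nu)\delta,\\\big(1+O(\|D\|_F^2)\big)\delta&=\beta+O(\|D\|_F^2)+O(\nu)\bar\mu.\end{aligned}$$

The first coefficient has real part at least $cN$. Furthermore,

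$$\|D\|_F^2=\epsilon^2+\kappa\theta=O(r^2),\qquad\nu^2/N\le2\|D\|_F^2,\qquad\nu/N\le2\epsilon,\qquad\beta=O(\nu).$$

For small $r$, the system therefore has a unique solution, holomorphic in $K$, with

$$\delta=(1+O(r^2))\beta+O(r^2),\qquad\bar\mu=O(r^2).$$

For $i\ge1$, we have $g_i=2+(y_i-2)^2/y_i=2+O(r^2)$. Using $N\theta\epsilon^2=\kappa$ yields

$$\epsilon\delta=-2\kappa\bar s+O(r^2).\tag{16}$$

It follows that $\delta Y_i=O(\theta)$ for $i\ge1$. By (15), these channels have $\alpha_i=O(r^2)$ and $L_i=1+O(r^2)$. Likewise, (9) applied to channel $\mathrm{int}$ gives $L_{\rm int}=[1\ \ 1]+O(r^2)$.

In channel $0$, however, $Y_0=\epsilon s_{01}(1/y_0-\eta)+O(\epsilon^2)$. Equations (15) and (16) give

$$\alpha_0=\psi(1/y_0-\eta)+O(r^2),\qquad1+L_0=\frac{y_0^2+9-\alpha_0}{2y_0}=f(y_0)+O(r^2).$$

Thus, throughout the complex neighborhood, the limiting update satisfies

$$\Phi(K)=\operatorname{diag}\big([1\ \ 1],\,f(y_0)-1,\,I_N\big)+O(r^2).\tag{17}$$

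By Cauchy's estimate, the remainder is $O(r)$-Lipschitz on $\mathcal D$. For small $r$, (13) and (17) show that $\Phi$ maps $\mathcal D\cup\{K^\star\}$ into $\mathcal D$ and is a contraction on $\mathcal D$. The limiting iterates lie in $\mathcal D$ for $k\ge1$ and converge. By continuity, so do the matrices $P^k$.

*Step 4: Clean relearning.* Let $\Psi$ be Kleinman's step for mode 2, and start it in $\mathcal D$. In scalar channel $i$, it acts on $t=y_i+\epsilon_i$ by

$$t\mapsto\frac{t^2+\mathcal Q_i+(1+\epsilon_i)^2}{2t}.$$

This is Newton's square-root iteration, which preserves the sign of $t$. In channel $0$, $t$ stays at or below $-3$ and converges to the negative root. For small $r$, the other scalar channels converge to their optimal gains with poles within $1/2$ of $-2$. By (9), channel $\mathrm{int}$ does the same with poles within $1/2$ of $-1$.

The orbit is therefore nonresonant and converges to a nonresonant fixed point $K^\dagger$. The identity used for (9) also holds at the associated Riccati solution. Hence $\Psi$ converges quadratically to $K^\dagger$ from all nearby gains, block diagonal or not.

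By continuity, $\mathcal D$ has an open neighborhood $\mathcal O\subset\mathbb R^{m\times q}$ with the following property. Every $\Psi$-orbit starting in $\mathcal O$ is nonresonant and gives each mode an eigenvalue with real part greater than $2$ at every step.

*Step 5: Finite batches.* The limiting iteration passes the stopping test strictly at some step $k_0$. Its full normal equations are nonsingular at every iterate, by Step 2. Lemma 2 then shows that the first $k_0+1$ finite-batch updates converge to the limiting ones.

For large $p$, the phase thus stops by step $k_0$, and all its computed gains lie in $\mathcal O$. This proves the first assertion. By Lemma 1, later clean phases continue a $\Psi$-orbit from $\mathcal O$, which proves the second. ∎

**Corollary 1.** *For $\Lambda\ge\Lambda_0$, $1<\gamma\le\infty$, and all sufficiently large $m$,*

$$c\,m^{-(1-1/\gamma)/2}\le\operatorname{mar}_\gamma(m)\le C\,m^{-(1-1/\gamma)/2}.$$

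*Also, $\operatorname{mar}_1(m)\ge c$. The nuclear norm is thus the only Schatten norm with a margin bounded away from zero as $m\to\infty$.*

*Proof.* Since $\operatorname{rank}D\le m$, we have $\epsilon\nu\le m^{1-1/\gamma}\|D\|_{S_\gamma}^2$. Theorem 1 gives the lower bounds.

For the upper bound, take $N=m-2$, $\theta=\theta_0N^{-1/\gamma}$, and $\epsilon=\sqrt{\kappa/(N\theta)}$. Then $\epsilon\le\theta_0$ for large $m$, and $\|D\|_{S_\gamma}\le2\epsilon$. Apply Theorem 2 and Lemma 4. ∎

Assumption 3(ii) of [1] requires each optimal closed loop to have a negative Euclidean logarithmic norm. This cannot hold with an integral state, because the closed-loop matrix has a zero diagonal block. Our example satisfies it with a fixed margin in the norm defined by $P^\star$, and the mode gap in that norm is still $\epsilon$. Even after this repair, the hypothesis on the learned gain in [1, Lemma 4] does not follow from the rank condition and any dimension-independent bound on the gap. A longer dwell time does not help, since the example switches only once.

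### D. Centered off-policy learning

The dimension dependence comes from $\delta^2$ in (8). Subtracting one overall mean from the residuals removes only $\bar\mu^2$. Subtracting local means removes both terms, without knowledge of the model or the switching time.

**Algorithm 1: Centered learning phase**

1. Collect $p=\ell^2$ windows as in Section II-B.
2. Divide them into $\ell$ consecutive blocks of $\ell$ windows.
3. Replace each $\Theta_n$ by its difference from the average over its block.
4. Run (4) with these residuals.

Because (3) is linear in the recorded quadratic data, the centering needs to be performed only once.

**Theorem 3.** *There are $c,C>0$, depending only on $\Lambda$, with the following property. Suppose Assumption 1 holds and $\epsilon\le c$. For all sufficiently large $\ell$ and every $\lambda_1$, the iteration in Algorithm 1 is well defined and converges. All its gains stabilize both modes, and*

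$$\sup_k\|K^k-K^\star\|\le C\epsilon+o(1)\qquad(\ell\to\infty).$$

*Proof.* The centered cost equals $\mathcal J_p$ minus the average of the squared block means. By the proof of Lemma 2, the mean over a block in mode $j$ converges coefficientwise to $\mu_j$, uniformly over such blocks. At most one block contains the switch, and its mean has bounded coefficients.

The centered cost therefore converges to $\lambda_1V_1(M_1)+\lambda_2V_2(M_2)$, uniformly in $\lambda_1$. Equation (10) becomes $\mathcal H(M)+E'=0$. The estimates (11) required only that $\epsilon$ be small, and they give $\|M\|\le C\epsilon$. Step 3 in the proof of Theorem 1 completes the argument. ∎

## IV. A WORKED ILLUSTRATION

In the construction, each of the $N$ background channels lowers the mean residual by an amount of order $\theta\epsilon$ after the switch. Together they produce a gap $\delta$ of order $N\theta\epsilon$. A unit change of the gain in channel $0$ alters that gap by an amount of order $\epsilon$. The derivative of $\delta^2$ with respect to this gain therefore has order $N\theta\epsilon^2=\kappa$. Least squares accepts a large error in one channel in exchange for a slightly smaller gap.

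The table evaluates the limiting map (12) for $\eta=1/6$ and $\psi=546$. It then applies Kleinman's step, in the limit $\epsilon\to0$, from the last gain obtained. Entries are the pole $-y_0$ of channel $0$. They are values of the scalar formulas, not a simulation of the full system.

| Phase | Start | Step 1 | Step 2 | Step 3 | Step 4 |
|---|---|---|---|---|---|
| Mixed-mode batch | −3.00 | 12.17 | 12.04 | 12.06 | 12.05 |
| Next clean batch | 12.05 | 6.40 | 3.90 | 3.10 | 3.00 |

Both phases converge quickly, so the stopping test gives no warning. The clean phase even has zero regression residual, but it approaches a non-stabilizing solution of the Riccati equation.

## V. CONCLUDING REMARKS

In this paper, we determined the worst-case tolerance of least-squares off-policy mitigation to one insider switch, for long batches satisfying Assumption 1. The threshold is a constant value of $\|D\|\,\|D\|_*$, which corresponds to order $m^{-1/2}$ in spectral norm. Beyond it, a best-responding insider can cause a loss of stability that clean relearning does not repair. Block centering removes the dimension dependence.

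The lower bound concerns iteration (4), and does not apply to schemes that detect switches or validate a gain before using it. The constants have not been optimized, the construction needs many channels, and the required batch length is not quantified. Sharp margins for short batches and for time-varying exploration remain open.

## REFERENCES

[1] G. Xu, K. Chen, Z.-P. Jiang, T. Parisini, and A. A. Malikopoulos, "Adaptive mitigation of insider threats via off-policy learning," arXiv:2603.29594, 2026.

[2] G. Xu, K. Chen, T. Parisini, and A. A. Malikopoulos, "Game-theoretic learning-based mitigation of insider threats," arXiv:2512.03222, 2025.

[3] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, no. 10, pp. 2699–2704, 2012.

[4] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, no. 1, pp. 114–115, 1968.

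[5] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," arXiv:2005.09528, 2020.

[6] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[7] C. Yao and Y. Zhu, "Continuous-time LQR from a single discrete-time off-policy batch," arXiv:2611.29725, 2026.

[8] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," arXiv:1812.03565, 2018.

[9] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

[10] Y. Ma, X. Zhang, W. Sun, and X. Zhu, "Policy poisoning in batch reinforcement learning and control," arXiv:1910.05821, 2019.

[11] V. Digge, M. Vanelli, A. W. Al-Dabbagh, J. M. Hendrickx, and G. Bianchin, "Data poisoning attacks can systematically destabilize data-driven control synthesis," arXiv:2604.08392, 2026.

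[12] F. Fotiadis, A. Kanellopoulos, K. G. Vamvoudakis, and U. Topcu, "Deception against data-driven linear-quadratic control," arXiv:2506.11373, 2025.

[13] E. H. Simpson, "The interpretation of interaction in contingency tables," *J. Roy. Statist. Soc. Ser. B*, vol. 13, no. 2, pp. 238–241, 1951.

[14] Y. Mundlak, "On the pooling of time series and cross section data," *Econometrica*, vol. 46, no. 1, pp. 69–85, 1978.
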